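# Submodular and Monotone Weights in the Weighted Rectangles Partitioning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted rectangles partitioning problem (WRP) asks for an optimal partition of the active pixels of a p×q grid into weighted rectangles. The known integrality criterion for its set partitioning LP restricts the field. We restrict the weights instead, written as costs, and allow every field. The LP has an integral optimum whenever the cost of a rectangle is a nonnegative, nondecreasing, submodular function of its set of columns. The same holds on a full-dimensional cone of costs containing these. This extends the polynomial solvability of minimum rectangle partition from constant costs to the whole cone. For all nonnegative costs that are monotone under inclusion, the integrality gap is O(log p · log q). For such costs on N×N×N fields, the worst gap is linear in N up to logarithmic factors.

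*Keywords:* partition problem, integer programming, submodular function, integrality gap

*2010 MSC:* 90C10, 90C27, 52C20

## 1. Introduction

Deuker and Friedrich [5] introduced WRP to model a slot machine game and asked when its linear relaxation solves it. They characterized the fields with a balanced constraint matrix, on which the relaxation is exact for all weights. These fields are very thin: they contain no active 2×3 block and no active circle around an inactive pixel. As future work, they proposed to exploit monotone or submodular weights.

We take up this question for fields of arbitrary shape, with arbitrary holes.

### 1.1. Problem Definition

Let [n] = {1,…,n}. A *field* is a set B ⊆ [p]×[q] of active pixels. A *rectangle* is a set r = I×J, where I is a nonempty interval of columns and J is a nonempty interval of rows. Let R(B) be the set of rectangles contained in B. We minimize the cost c = −w instead of maximizing the weight w.

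**Definition 1.** Given B and c : R(B) → ℝ, WRP is the task of finding a partition of B into rectangles of minimum total cost.

Costs may depend on the position of a rectangle as well as on its size. Algorithmic statements assume a table of rational costs. We prove three results.

1. Let c(I×J) = f(I) + g(J), where f and g are submodular, f is nondecreasing, g is nonincreasing, and f(∅), g(∅) ≥ 0. Then the relaxation is exact on every field, and WRP is solvable in polynomial time. Theorem 7 proves this for a larger, full-dimensional cone of costs.
2. If c is nonnegative and monotone under inclusion, the integrality gap is O(log p · log q) on every field (Theorem 11).
3. On N×N×N fields, the worst gap for such costs lies between N/112 and O(N log² N), for N divisible by 4 (Theorem 12).

### 1.2. Related Research

For constant positive costs, WRP is the minimum rectangle partition problem. It was solved by bipartite matching in [8, 13, 15]; see also the survey [7]. That method relies on a formula for the number of pieces in terms of chords between reflex vertices, and it does not take the sizes of the pieces into account. The three-dimensional version is NP-hard [6].

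The cost |I| + |J| gives the minimum-length partition problem, which is NP-hard for polygons with holes [12]. The first result is therefore not expected to hold when f and g are both nondecreasing. Set partitioning formulations for minimum-length partitions are studied in [14].

For nonnegative monotone costs, binary space partitions [4] and dynamic programming already give a 4-approximation; compare [10]. Our second result does not improve this ratio. It bounds the quality of the relaxation, for which we know of no earlier bound at this level of generality. The approximation scheme of [1] concerns the packing problem, in which pixels may stay uncovered.

Several of our tools have precedents. Rounding with one common threshold is a standard technique for cut problems [2]. The order ⪯ below is the order on pairs of sets used by Frank and Jordán [9]. Lemma 10 is a perfection statement of the kind studied by Ravindra for normal products [16]. Its proof combines the optimality of First-Fit on P₄-free graphs [3] with the on-line view of geometric coloring in [11].

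### 1.3. Structure of this Work

Section 2 states the formulation, describes a rounding procedure and proves exactness. Section 3 treats monotone costs, and Section 4 treats three-dimensional fields. Section 5 lists what remains open.

## 2. Solving WRP

### 2.1. IP Formulation

The formulation of [5] has a binary variable for each r ∈ R(B). Its relaxation is

$$
\min \sum_{r\in R(B)} c(r)\,x_r \quad\text{s.t.}\quad \sum_{r\ni b} x_r = 1\ \ (b\in B),\qquad x\ge 0. \tag{1}
$$

We call a feasible x a *fractional partition*, and we call Σ_{r∈𝓕} x_r the *mass* of a family 𝓕 of rectangles. The integer optimum is OPT(B,c) and the value of (1) is LP(B,c).

Some assumption on c is needed. In a full field with three columns and two rows, take the two outer columns, the top row, the top middle pixel and the two dominoes of the bottom row. These six rectangles cover every pixel twice but contain no partition. If they cost 0 and all others cost 1, then LP = 0 < OPT.

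Write I×J ⪯ I′×J′ if I ⊆ I′ and J ⊇ J′, that is, if the first rectangle is narrower and taller. Square brackets around a statement denote its indicator.

**Definition 2.** A cost is *oriented* if, for all rectangles r = I×J in [p]×[q],

$$
c(r)=f(I)+g(J)-\sum_{Q}\mu_Q\,[r\preceq Q]+\sum_{b\in r}u_b ,
$$

where

- f : 2^[p] → ℝ is nondecreasing and submodular with f(∅) ≥ 0,
- g : 2^[q] → ℝ is nonincreasing and submodular with g(∅) ≥ 0,
- Q ranges over all rectangles and μ_Q ≥ 0,
- the numbers u_b are arbitrary.

The oriented costs form a convex cone. It has full dimension, because the functions r ↦ [r ⪯ Q] are triangular with respect to ⪯ and hence form a basis. We first reduce the cone to two kinds of generators.

**Lemma 3.** *Every oriented cost can be written as*

$$
c(r)=\sum_{S\subseteq[p]}\alpha_S\,[I\cap S\ne\emptyset]-\sum_Q\mu'_Q\,[r\preceq Q]+\sum_{b\in r}u_b
$$

*with α_S ≥ 0 and μ′_Q ≥ 0.*

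*Proof.* Move the constant g(∅) into f. Then G = −g is nonnegative and supermodular, with G(∅) = 0. Put m_{[a,a]} = G({a}) and, for a < b,

m_{[a,b]} = G([a,b]) − G([a+1,b]) − G([a,b−1]) + G([a+1,b−1]) ≥ 0.

By induction on |J|, the value G(J) is the sum of m_K over all intervals K ⊆ J. Since K ⊆ J means r ⪯ [p]×K, the term g has the required form.

Now let α = f([p]). If α = 0, then f = 0 and we are done. Otherwise put D(I) = α − f(I) for intervals I ⊆ [p], and D(I) = 0 for intervals not contained in [p]. Define

ν_{[a,b]} = D([a,b]) − D([a−1,b]) − D([a,b+1]) + D([a−1,b+1]).

This is nonnegative, by submodularity if 1 < a ≤ b < p and by monotonicity otherwise. Telescoping gives Σ_{K⊇I} ν_K = D(I).

Say that K *touches* t ∈ {0,…,p} if it contains column t or column t+1. For 0 < t < p, the intervals touching t have total weight

D({t}) + D({t+1}) − D({t,t+1}) = α − (f({t}) + f({t+1}) − f({t,t+1})) ≤ α.

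For t = 0 and t = p the total is D({1}) and D({p}) respectively, again at most α.

The touching relation has an interval matrix, which is totally unimodular [17]. Hence ν/α is a convex combination of families 𝒦 of pairwise disjoint, non-adjacent intervals. For such a family, let S consist of the columns outside all its members. An interval I misses S exactly when it lies in a member of 𝒦, and that member is unique. Thus I meets S with probability 1 − D(I)/α = f(I)/α, which gives the coefficients α_S. □

### 2.2. Rounding a Fractional Partition

Fix a fractional partition x of B. Give every inactive pixel the value 1 as a 1×1 rectangle, so that x becomes a fractional partition of [p]×[q].

*Vertical line* i lies between columns i and i+1, and *horizontal line* j lies between rows j and j+1. These lines consist of unit *edges*. For an edge e between two pixels, let z_e be 1 minus the mass of the rectangles containing both. For an edge on the outer boundary, let z_e = 1.

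Choose θ uniformly from (0,1), and draw

- every horizontal edge with z_e > θ,
- every vertical edge with z_e ≥ 1 − θ.

Call this drawing D_θ. Then apply the following rules at interior grid points v, in any fixed order, as long as one of them applies.

**(R1)** If exactly one vertical edge at v is drawn, and the two horizontal edges at v are not both drawn, draw the other vertical edge.

**(R2)** If exactly one edge at v is drawn and it is horizontal, erase it.

Vertical edges are only added and horizontal edges are only erased. The procedure therefore stops after O(pq) steps. It does not use the costs.

**Lemma 4.** *The final drawing consists of the boundaries of a partition P_θ of [p]×[q] into rectangles. Every inactive pixel is a member of P_θ.*

*Proof.* The outer edges and the four edges of each inactive pixel belong to D_θ. They are never erased, because (R2) does not affect outer edges or horizontal edges with drawn vertical edges at both ends.

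At the end, an interior point with exactly one drawn vertical edge has both horizontal edges drawn. An interior point with no drawn vertical edge has both horizontal edges drawn or neither.

Consider a maximal run of pixels in one row that is not separated by drawn vertical edges. By the two properties above, either all edges on top of the run are drawn or none is. If none is, the same properties show that the next row has a maximal run in exactly the same columns. The same holds below the run. Thus the runs stack up to rectangles, and the drawn edges are exactly their boundaries. □

Rule (R1) can create long cuts that are not present in x. The next lemma shows that they do not increase the number of pieces meeting any set of columns.

**Lemma 5.** *For every S ⊆ [p], the expected number of members of P_θ that meet a column of S is at most the mass of the rectangles that meet a column of S.*

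*Proof.* Let S = {s₁ < … < s_m} and s₀ = 0. A rectangle has *type* t if it contains column s_t but not column s_{t−1}. Each rectangle meeting a column of S has exactly one type. *Strip* t consists of the vertical lines i with s_{t−1} ≤ i < s_t.

Given a drawing, call Y ⊆ [q] *admissible for t* if it contains every row with a drawn vertical edge in strip t. Call a horizontal line j, with 1 ≤ j < q, *counted for (t,Y)* if its edge in column s_t is drawn and at least one of the following holds:

(a) some edge of line j in the columns s_{t−1},…,s_t is not drawn (column 0 is ignored);

(b) both rows j and j+1 belong to Y.

Let n_t(Y) be the number of maximal runs of consecutive rows in Y, plus the number of counted lines. Define the potential of the drawing as

$$
\Phi=\sum_{t=1}^m\ \min\{n_t(Y): Y\text{ admissible for }t\}.
$$

*Step 1: the initial potential.* Fix t. Let ρ_j be the mass of the rectangles of type t that contain the pixel (s_t, j), and let ρ₀ = 0. All other rectangles containing this pixel contain the whole segment of row j from s_{t−1} to s_t. Hence z_e ≤ ρ_j for each vertical edge e of strip t in row j. It follows that

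Y = {j ∈ [q] : ρ_j ≥ 1 − θ}

is admissible for D_θ.

Let a_j be the mass of the rectangles of type t whose bottom side is on line j. A run of Y starts in row 1 with probability ρ₁ = a₀.

Now let 1 ≤ j < q, and let h be the value z_e of the edge of line j in column s_t. Among the rectangles containing both columns s_{t−1} and s_t, let β⁺ be the mass of those with bottom side on line j. Let β⁻ be the mass of those with top side on line j. For t = 1 both masses are 0. Then

a_j = h − β⁺ and ρ_{j+1} − ρ_j = β⁻ − β⁺.

With γ = max(β⁺, β⁻) ≤ h, this gives

$$
a_j=(h-\gamma)+\max(\rho_{j+1}-\rho_j,\,0). \tag{2}
$$

The second summand is the probability that a run of Y starts in row j+1.

If θ < γ, all edges of line j in the columns s_{t−1},…,s_t are drawn, so (a) fails. Moreover, β⁺ ≤ 1 − ρ_{j+1} and β⁻ ≤ 1 − ρ_j. Thus one of ρ_j and ρ_{j+1} is at most 1 − γ < 1 − θ, and (b) fails too. Line j can therefore be counted only if γ ≤ θ < h, which has probability h − γ.

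By (2), the expectation of n_t(Y) is at most Σ_j a_j, the mass of type t. Summing over t, the expected potential of D_θ is at most the mass in the statement.

*Step 2: the rules do not increase Φ.* Fix a minimizing set Y for each t.

Suppose (R1) is applied where vertical line i meets horizontal line j. Only the strip t containing i, if there is one, is affected. One of the rows j and j+1 already lies in its set Y. If the other does not, add it.

Condition (a) holds for line j, because a horizontal edge at the point is missing and the columns i and i+1 lie between s_{t−1} and s_t. So line j does not become newly counted. The line on the far side of the added row can become newly counted only if the addition merges two runs of Y. Hence n_t does not increase.

Suppose (R2) erases the edge of line j in column i. Then the edge of line j in a neighboring column i′ = i ± 1 was already missing. Line j can become newly counted for t only if s_{t−1} ≤ i < s_t and (a) was false before. This forces t ≥ 2, i = s_{t−1} and i′ = i − 1. In that case line j was counted for t−1, by (a), and it is no longer counted for t−1. The total does not increase.

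*Step 3: the final potential.* Let Y be admissible for t in the final drawing. A member of P_θ of type t has its left side in strip t, so all its rows lie in Y. Let j be the line of its bottom side. Either a run of Y starts in row j+1, or line j is counted by (b).

Distinct members of type t have distinct bottom lines, since they all contain column s_t. There are thus at most n_t(Y) of them. Together with Steps 1 and 2, this proves the lemma. □

For the second kind of generator we need an inequality in the opposite direction.

**Lemma 6.** *For every rectangle Q, the expected number of members r of P_θ with r ⪯ Q is at least the mass of the rectangles r ⪯ Q.*

*Proof.* Let Q = I₀×J₀. Among the rectangles r ⪯ Q, define the following masses:

- λ_i, of those with left side on vertical line i;
- σ_i, of those with right side on vertical line i;
- m_i, of those containing column i, with m₀ = m_{p+1} = 0.

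Then m_{i+1} − m_i = λ_i − σ_i. Call column i *solid* if m_i ≥ 1 − θ. Call vertical line i a *wall* if max(λ_i, σ_i) ≥ 1 − θ.

Solid columns lie in I₀. In a solid column, each horizontal edge between two rows of J₀ has z_e ≤ θ, so it is never drawn. On a wall, all vertical edges in the rows J₀ are drawn and remain drawn.

Every wall is adjacent to a solid column, since λ_i ≤ m_{i+1} and σ_i ≤ m_i. It therefore belongs to exactly one maximal run of solid columns, where the two sides of a run count as belonging to it.

Between two consecutive walls of the same run, take any column and a row of J₀. The member of P_θ containing that pixel contains all rows of J₀ and lies between the two walls. It is therefore ⪯ Q, and different pairs of walls give different members.

Thus the number of members r ⪯ Q is at least the number of walls minus the number of runs. The expectation of this difference is

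$$
\sum_i\max(\lambda_i,\sigma_i)-\sum_i\max(\lambda_i-\sigma_i,0)=\sum_i\sigma_i ,
$$

which is the mass of the rectangles r ⪯ Q. □

### 2.3. Exact WRP Instances

**Theorem 7.** *For every oriented cost c and every field B,*

OPT(B,c) = LP(B,c).

*An optimal partition can be computed in polynomial time.*

*Proof.* Let x be optimal for (1), extended to the inactive pixels as above. Write c as in Lemma 3. The terms u_b contribute the same amount to every partition and every fractional partition. Lemmas 5 and 6 now show that the expected cost of P_θ is at most the cost of x.

By Lemma 4, deleting the inactive pixels from P_θ leaves a partition of B. The same deletion in x removes the same cost. We obtain a random partition of B with expected cost at most LP(B,c), which proves the equality.

The program (1) has O(p²q²) variables. The drawing D_θ changes only at the O(pq) values z_e and 1 − z_e. It suffices to try one θ from each of the resulting open intervals. □

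Columns and rows may of course be exchanged. For costs that depend only on size, we obtain the following.

**Corollary 8.** *Let φ be concave and nondecreasing, let ψ be concave and nonincreasing, and let φ(0), ψ(0) ≥ 0. If a rectangle of width k and height l costs φ(k) + ψ(l), then (1) has an integral optimum on every field.*

*Proof.* A concave function of the cardinality of a set is submodular. □

Constant φ and ψ = 0 give minimum rectangle partition. The choice φ(k) = α + βk with α, β ≥ 0 and ψ = 0 trades the number of pieces against the length of the horizontal cuts. For costs depending on the width alone, dropping concavity loses at most a factor of two.

**Corollary 9.** *If c(I×J) = φ(|I|) with φ nonnegative and nondecreasing, then OPT(B,c) ≤ 2·LP(B,c) on every field.*

*Proof.* Put φ̂(k) = min_{t∈[p]} φ(t)(1 + k/t), and let ĉ be the corresponding cost. The function φ̂ is nonnegative, concave and nondecreasing, and φ̂(k) ≤ 2φ(k) for k ∈ [p].

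A rectangle of width k can be cut into ⌈k/t⌉ rectangles of width at most t. For the best t, their total cost is at most φ̂(k). Hence

OPT(B,c) ≤ OPT(B,ĉ) = LP(B,ĉ) ≤ 2·LP(B,c). □

## 3. Monotone Costs

Call c *monotone* if 0 ≤ c(r′) ≤ c(r) whenever r′ ⊆ r. An interval is *dyadic* if it has the form {a2^k + 1,…,(a+1)2^k} for integers a, k ≥ 0. A rectangle is dyadic if both its intervals are. Two dyadic intervals are either disjoint or nested.

**Lemma 10.** *On every field, the fractional partitions that use only dyadic rectangles form an integral polytope.*

*Proof.* Let x be a vertex, and choose k such that kx is integral. Taking kx_r copies of each rectangle r gives a multiset that covers every active pixel exactly k times. Process its members in order of nonincreasing width. Give each one the smallest positive integer color not used by an earlier member that intersects it.

Suppose r = I×J receives color t. We construct members of colors t, t−1,…,1, starting with r, and maintain two properties. All their column intervals contain I. One of them, r*, has a row interval contained in the row intervals of all the others.

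Assume that the colors t,…,i have been chosen, where i > 1. The member r* has color at least i, so it intersects an earlier member r′ of color i−1. Since r′ is at least as wide as r*, its column interval contains that of r*, and hence I. The row intervals of r′ and r* are nested. Both properties thus persist after adding r′, with either r′ or r* in the distinguished role.

The t members share a pixel, so t ≤ k. Each active pixel therefore sees each of the colors 1,…,k exactly once. The color classes are partitions of B, and x is their average. As x is a vertex, it is integral. □

**Theorem 11.** *For every monotone cost c and every field B ⊆ [p]×[q],*

OPT(B,c) ≤ 4(1 + log₂ p)(1 + log₂ q) · LP(B,c).

*Suppose in addition that there are K, ε > 0 with c(r′) ≤ K(|r′|/|r|)^ε c(r) for all r′ ⊆ r. Then the factor can be replaced by the constant 4K/(1 − 2^{−ε})².*

*Proof.* Every interval is the disjoint union of its maximal dyadic subintervals, and at most two of these have any given length. Cut each rectangle of an optimal fractional partition accordingly in both directions. Let each piece inherit the value of its rectangle.

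The result is a fractional partition into dyadic rectangles. Each rectangle has at most 4(1 + log₂ p)(1 + log₂ q) pieces, none more expensive than itself. Lemma 10 gives a partition whose cost is at most that of the new fractional partition.

For the second statement, the pieces I′ of an interval I satisfy Σ(|I′|/|I|)^ε ≤ 2/(1 − 2^{−ε}). Multiply these bounds for the two directions. □

## 4. Three-Dimensional Fields

Formulation (1) and the notion of a monotone cost carry over to fields B ⊆ [N]³, with boxes in place of rectangles. The polylogarithmic bound does not carry over, even for costs that are also submodular as set functions.

**Theorem 12.** *For monotone costs on fields B ⊆ [N]³,*

OPT(B,c) ≤ 4N(1 + log₂ N)² · LP(B,c).

*For every N divisible by 4, there are a field B and a set Z ⊆ B such that the cost c(r) = [r ∩ Z ≠ ∅] satisfies*

OPT(B,c) ≥ (N/112) · LP(B,c) > 0.

*Proof.* Intersecting a fractional partition with one of the N horizontal layers does not increase its cost. Applying Theorem 11 to every layer gives the upper bound.

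For the lower bound, consider these seven axis-parallel lines in [4]³, where ∗ marks the free coordinate:

(∗,1,1), (2,∗,1), (∗,2,1), (3,2,∗), (∗,2,2), (1,∗,2), (1,1,∗).

Two of them meet exactly when they are cyclically consecutive in this list, and the seven intersection points are distinct. Let N = 4m, and repeat this pattern in each of the m³ blocks of side 4 that tile [N]³. Let B be the union of the lines and Z the set of intersection points.

The lines join up to 7m² boxes of length N. Give each of them the value ½. Every voxel of Z is then covered with mass 1. Complete the other active voxels with unit boxes, which cost 0. This gives a fractional partition of cost 7m²/2, so LP(B,c) ≤ 7m²/2. Also LP(B,c) ≥ 1, since Z is nonempty.

Now take any partition of B. We claim that each block contains a corner voxel of a box of cost 1. Suppose that some block does not.

Each box containing one of its seven points of Z then spans the block in some direction. It thus contains a full line of the block through that point. This line is one of the seven, because an active voxel whose i-th coordinate in the block is 4 lies on a listed line of direction i.

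Call a listed line *used* if it lies in a single box. Two intersecting lines cannot both be used. They would lie in the same box, which would then contain a voxel with two coordinates equal to 4, and such voxels are inactive. So each of the seven points lies on exactly one used line. Each line contains exactly two of these points, which is impossible because seven is odd.

The claim follows. A box has at most eight corner voxels, so OPT(B,c) ≥ m³/8. The ratio is at least m/28 = N/112. □

## 5. Conclusion and Future Work

The set partitioning relaxation of WRP is useful far beyond balanced fields. For oriented costs it is exact on every two-dimensional field, and one rounding procedure works for all of them. For monotone costs its gap is polylogarithmic in two dimensions and can be linear in three.

Two questions remain open. First, we have not shown that the logarithmic factors in Theorem 11 are necessary, and the gap for monotone costs in the plane may be bounded by an absolute constant. Second, Theorem 7 gives a sufficient condition only. It would be interesting to characterize all costs for which the relaxation is exact on every field.
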